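\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator*{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ub}{\overline{u}}
\newcommand{\hs}{\hat{\sigma}}

\title{Verifying Perfect Bayesian Equilibria\\ in Sequential Auctions with One Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the verification theorem of Thoma, Bosshard, and Seuken for sequential auctions with independent types and values linear in the type. The theorem bounds the utility loss of piecewise-constant public-belief strategies by a sum of single-round losses at finitely many types. The original proof combines a restriction on best responses, a decomposition theorem, and an analysis of piecewise-convex utilities. We fix the deviation before varying the type. Its gain is then affine, and one backward induction gives the bound. Like the original proof, ours uses the Bellman equation for expected utilities. It covers every finite and consistent belief transition when utilities are defined by this equation. When they are defined by a single draw of the opponents' types, it covers the transitions that remain Bayesian after a bidder's own deviations. An example shows that, under this second definition, the bound can fail without such a condition.
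\end{abstract}

\section{Introduction}

A bidder in a sequential auction has to weigh the item on offer against those still to come, and each round tells her something about her competitors. Equilibria of such auctions are seldom available in closed form, so they are often computed numerically. A computed strategy profile is most useful when it comes with a guarantee that no bidder can gain much by departing from it.

\subsection{Equilibrium Verification in Auctions}
Such a guarantee concerns a continuum of types, histories, and deviations. \citet[Theorem~2]{Thoma2025} obtain one from finitely many single-round optimization problems. They consider strategies that are constant on the cells of a partition of the type space and that depend on the history only through a public belief state. At each state, they measure how much a type at a vertex of a cell can gain by changing one bid. The largest sum of these gains along a sequence of states bounds the utility loss in the whole auction.

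Their proof has three parts. It first restricts best responses to public-belief strategies (their Proposition~3). It then decomposes the loss against a best response into immediate losses (their Theorem~1). Finally, it shows that the immediate best response utility is piecewise convex and bounds it by interpolation between vertices (their Lemmas~1 and~2, Corollary~1, and Proposition~4).

\subsection{Our Contribution}
We prove the theorem by one backward induction (Section~\ref{sec:verification}). The idea is to hold an arbitrary deviation fixed and to compare it with the bids of each cell on the \emph{closure} of that cell. The gain is affine in the type, so only vertices matter. At a vertex, the induction hypothesis allows us to discard the deviation after its first bid.

No optimal deviation is ever selected, so we need to know neither that one exists nor what it depends on. Piecewise convexity and interpolation also drop out. We retain the observation that utility under fixed bids is affine, which we derive directly from the definition. The same induction covers both natural conventions for how a type on the boundary of a cell bids in later rounds. For one of them, it also sharpens the bound (Corollary~\ref{cor:sharper}).

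One point about the model needs care. \citet{Thoma2025} describe expected utility both by a Bellman recursion and by a single draw of the opponents' types, and their proofs identify the two. We work with the recursion and add no hypothesis. The single-draw version follows if beliefs obey Bayes' rule after a bidder's own deviations. With unrestricted off-path beliefs, that version is false (Appendix~\ref{app:bayes}).

\section{Related Work}

\subsection{Equilibrium Verification}
The theorem and the model are due to \citet{Thoma2025}, who build on the public-belief dynamic program of \citet{Ouyang2017}. Theirs is the only earlier proof that we know of. Checking piecewise-constant strategies at cell vertices is an idea of \citet{Bosshard2020}, who treat single-round auctions through the convexity of the best response utility. That a fixed bid yields an affine utility is also the basis of the methods of \citet{Rabinovich2013} and \citet{Bosshard2018}. \citet{Pieroth2023} give a different verifier for multi-stage games, which estimates the ex-ante loss of Lipschitz strategies.

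\subsection{One-Shot Deviations}
Reducing an arbitrary deviation to single changes of action is classical in dynamic programming \citep{Blackwell1965}. Quantitative forms include the performance difference lemma of \citet{Kakade2002} and the regret decomposition of \citet{Zinkevich2007}. Our induction step is an argument of this kind, as is the decomposition of \citet{Thoma2025}. What we contribute is an induction hypothesis that handles rounds and types together.

Under imperfect information, the one-shot deviation principle requires a condition on beliefs \citep{Hendon1996,Perea2002}. \citet{Konicki2026} use the principle to compute perfect Bayesian equilibria of finite games, and \citet{Nelson2026} use it in clock auctions. Appendix~\ref{app:bayes} adapts this known condition to the present model.

\section{Preliminaries}
We recall the setting of \citet{Thoma2025}. None of their results is assumed.

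\subsection{Formal Model}
A finite set $N$ of bidders takes part in $T$ rounds. Their types $\theta_i\in\Theta_i\subseteq\R^{d_i}$ are independent, with priors $f=(f_i)_{i\in N}$. In round $t$, the bids and the past allocations $x_{<t}$ determine an allocation $x$, payments $p$, and an announcement $a$. Bidder $i$ receives $v_i(\theta_i,x|x_{<t})-p_i$, where $v_i$ is linear in $\theta_i$. The past allocations also determine who has left the auction. Such a bidder's bids are ignored, and her later payoffs are zero.

A \emph{history} $h$ lists the allocations and announcements so far. We call an arbitrary map $\pi$ from histories to bids a \emph{plan}. A pure strategy assigns one plan to each type.

A \emph{public belief state} (PBS) is a triple $\beta=(t,x_{<t},\mu^\beta)$, where $\mu^\beta$ is a product distribution over types. A \emph{transition} $\rho$ assigns to $\beta$ and an outcome $(x,a)$ a \emph{successor} $\rho(\beta,x,a)$, with round $t+1$ and allocations $(x_{<t},x)$. Starting from $(1,\emptyset,f)$ and applying $\rho$ along a history $h$ gives a PBS $\beta(h)$. A \emph{PBS strategy} $\hs_i$ depends on $h$ only through $\beta(h)$.

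Let $\mathcal{P}_i$ partition $\Theta_i$ into finitely many bounded hyperrectangles $C=[y,z)$, called \emph{cells}. The closure $\overline{C}$ is the convex hull of the vertex set $V(C)$. A strategy $\hs_i$ is \emph{piecewise constant} if all types in a cell $C$ use the same plan, which we denote by $\hs_i^C$.

The transition is \emph{consistent} with $\hs$ if, at every $\beta$, it applies Bayes' rule to the outcomes that have positive probability under $\hs$. It is \emph{finite} if the set $\mathcal{B}$ of all states $\beta(h)$ is finite.\footnote{This includes the finite transitions of \citet{Thoma2025}. Bids depend on types only through cells, so each belief that they allow is the prior conditioned on a union of products of cells. We use finiteness only to write maxima in place of suprema.} From now on, $\hs$ is a profile of piecewise-constant PBS strategies, and $\rho$ is finite and consistent with $\hs$.

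\subsection{Utility and Equilibrium}
Suppose that bidder $i$ follows a plan $\pi$ against $\hs_{-i}$. Her \emph{expected utility} is zero after round $T$. At a history $h$ in round $t\le T$, it is given by the Bellman equation
\begin{equation}\label{eq:bellman}
\ub_i(\theta_i|\pi,h)=\Exp_{\theta_{-i}\sim\mu_{-i}^{\beta(h)}}\Bigl[v_i(\theta_i,x|x_{<t})-p_i+\ub_i(\theta_i|\pi,h')\Bigr].
\end{equation}
Here $x,p,a$ result from the bids $\pi(h)$ and $\hs_{-i}(\theta_{-i}|\beta(h))$, and $h'=(h,x,a)$.\footnote{For PBS strategies, this is the recursion in Definitions~5 and~6 of \citet{Thoma2025}. They apply it to deviations in the proofs of their Lemma~1 and Theorem~1. Appendix~\ref{app:bayes} relates it to their Equation~(1).}

The opponents' bids take finitely many values, so \eqref{eq:bellman} unrolls into a finite weighted sum of terms $v_i-p_i$. For a fixed plan, the weights, allocations, and payments do not involve $\theta_i$. Hence
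\begin{equation}\label{eq:affine}
\theta_i\mapsto\ub_i(\theta_i|\pi,h)\quad\text{is affine on }\R^{d_i}.
\end{equation}
For $\pi=\hs_i^C$, every term of the sum is determined by $\theta_i$ and $\beta=\beta(h)$, so we may also write $\ub_i(\theta_i|\hs_i^C,\beta)$.

\begin{definition}[$\varepsilon$-PBE]\label{def:pbe}
The pair $(\hs,\rho)$ is an \emph{$\varepsilon$-perfect Bayesian equilibrium} if the beliefs start at $f$, follow Bayes' rule after outcomes of positive probability under $\hs$, and
\[
\ub_i(\theta_i|\pi,h)-\ub_i(\theta_i|\hs_i^C,h)\le\varepsilon
\]
for all bidders $i$, cells $C\in\mathcal{P}_i$, types $\theta_i\in C$, histories $h$, and plans $\pi$.
\end{definition}

\section{Equilibrium Verification}\label{sec:verification}
We first define the quantities that enter the bound. We then prove the theorem and discuss how the bound is evaluated.

\subsection{Bounding the Utility Loss}
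Suppose that a type $w$ chooses her bid $b$ at $\beta$ freely and afterwards follows the plan of a cell $D$. Her \emph{immediate best response utility} is
\begin{equation}\label{eq:ibr}
\ub_i^{IBR}(w|\hs_i^D,\beta)=\sup_{b}\Exp_{\theta_{-i}\sim\mu_{-i}^{\beta}}\Bigl[v_i(w,x|x_{<t})-p_i+\ub_i\bigl(w|\hs_i^D,\rho(\beta,x,a)\bigr)\Bigr],
\end{equation}
where $x,p,a$ now result from $b$ and $\hs_{-i}(\theta_{-i}|\beta)$.

A vertex $w$ of a half-open cell $C$ need not belong to $C$, so there are two natural choices of $D$. The notation in Theorem~2 of \citet{Thoma2025} suggests the cell that contains $w$, while their Proposition~4 and their verification algorithm use $C$. To cover both, fix for each pair $(C,w)$ \emph{any} cell $D(C,w)$ whose closure contains $w$. Define the \emph{immediate losses}
\[
\delta_i(C,w,\beta)=\ub_i^{IBR}\bigl(w|\hs_i^{D(C,w)},\beta\bigr)-\ub_i(w|\hs_i^C,\beta),
\qquad
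g_i(\beta)=\max_{C\in\mathcal{P}_i}\,\max_{w\in V(C)}\delta_i(C,w,\beta).
\]
A \emph{chain} $\beta_{t:T}=(\beta_t,\dots,\beta_T)$ is a sequence in $\mathcal{B}$, starting in any round $t$, in which each state is followed by one of its successors.

\begin{theorem}[$\varepsilon$-PBE Verification; \citealp{Thoma2025}]\label{thm:main}
Let $\hs$ be a profile of piecewise-constant PBS strategies, let $\rho$ be finite and consistent with $\hs$, and let expected utilities be given by \eqref{eq:bellman}. Then $(\hs,\rho)$ is an $\varepsilon$-PBE for
\[
\varepsilon=\max_{i\in N}\ \max_{\beta_{t:T}}\ \sum_{\beta\in\beta_{t:T}}g_i(\beta).
\]
\end{theorem}

\begin{proof}
The conditions on beliefs hold because $\beta(\emptyset)=(1,\emptyset,f)$ and $\rho$ is consistent. Fix a bidder $i$ and a plan $\pi$. Let $G(\beta)$ be the largest sum of $g_i$ along a chain that starts at $\beta$, with $G=0$ after round $T$. It suffices to show that, at every history $h$,
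\begin{equation}\label{eq:claim}
\ub_i(\theta_i|\pi,h)\le\ub_i(\theta_i|\hs_i^C,h)+G(\beta(h))
\qquad\text{for all }C\in\mathcal{P}_i\text{ and }\theta_i\in\overline{C}.
\end{equation}

We use backward induction on the round. After round $T$, both sides are zero. For an earlier $h$, put $\beta=\beta(h)$ and let $M$ be the largest value of $G$ at a successor of $\beta$, so that $G(\beta)=g_i(\beta)+M$. By \eqref{eq:affine}, both sides of \eqref{eq:claim} are affine in $\theta_i$, so we may take $\theta_i$ to be a vertex $w$ of $C$. Let $D=D(C,w)$. Since $w\in\overline{D}$, the induction hypothesis gives $\ub_i(w|\pi,h')\le\ub_i(w|\hs_i^D,h')+M$ for every $h'=(h,x,a)$. Substituting this into \eqref{eq:bellman}, and noting that $\pi(h)$ is one of the bids $b$ in \eqref{eq:ibr}, we obtain
\[
\ub_i(w|\pi,h)\ \le\ \ub_i^{IBR}(w|\hs_i^D,\beta)+M\ \le\ \ub_i(w|\hs_i^C,h)+g_i(\beta)+M.\qedhere
\]
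\end{proof}

\subsection{Verification Procedure}
Given the numbers $\delta_i(C,w,\beta)$, or upper bounds on them, the recursion $G(\beta)=g_i(\beta)+M$ evaluates the bound in one backward pass over $\mathcal{B}$. This is the recursion in the procedure of \citet{Thoma2025}. It charges each round for its worst vertex, although a bidder's type does not change between rounds. With the convention $D(C,w)=C$, our induction step stays with one cell and one vertex, so both can be taken out of the sum.

\begin{cor}[One Vertex for All Rounds]\label{cor:sharper}
Under the hypotheses of Theorem~\ref{thm:main}, and with $D(C,w)=C$ for all $C$ and $w$, the pair $(\hs,\rho)$ is an $\varepsilon'$-PBE for
\[
\varepsilon'=\max_{i\in N}\ \max_{C\in\mathcal{P}_i}\ \max_{w\in V(C)}\ \max_{\beta_{t:T}}\ \sum_{\beta\in\beta_{t:T}}\delta_i(C,w,\beta)\ \le\ \varepsilon.
\]
\end{cor}

\noindent The details are in Appendix~\ref{app:proofs}. Computing $\varepsilon'$ takes one backward pass for each pair $(C,w)$ and no further optimization over bids.

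\section{Conclusion}
We have derived the verification theorem of \citet{Thoma2025} from the Bellman equation and the fact that a fixed plan has affine utility. The shape of the cells entered only through their being convex hulls of finitely many points, after taking closures. The proof therefore also applies to finite partitions into bounded convex polytopes. We have not measured how much Corollary~\ref{cor:sharper} lowers the bound for computed equilibria, and this would be a natural experiment to run.

\appendix

\section{Proof of Corollary~\ref{cor:sharper}}\label{app:proofs}
Fix $i$, $\pi$, $C$, and $w\in V(C)$. Let $G_w(\beta)$ be the largest sum of $\delta_i(C,w,\cdot)$ along a chain that starts at $\beta$, with $G_w=0$ after round $T$. We claim that
\[
\ub_i(w|\pi,h)\le\ub_i(w|\hs_i^C,h)+G_w(\beta(h))
\]
for every $h$. This is clear after round $T$. Suppose that it holds for the histories that extend $h$ by one round, and let $M$ be the largest value of $G_w$ at a successor of $\beta=\beta(h)$. Then \eqref{eq:bellman} and \eqref{eq:ibr} give
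\[
\ub_i(w|\pi,h)\le\ub_i^{IBR}(w|\hs_i^C,\beta)+M=\ub_i(w|\hs_i^C,h)+G_w(\beta),
\]
which proves the claim. Thus $\pi$ gains at most $\varepsilon'$ over $\hs_i^C$ at every vertex of $C$, and by \eqref{eq:affine} on all of $C$. Finally, $\varepsilon'\le\varepsilon$ because $\delta_i(C,w,\beta)\le g_i(\beta)$. \qed

\section{Bayesian Updating After a Deviation}\label{app:bayes}
This appendix compares the two descriptions of expected utility in \citet{Thoma2025}. The proof of Theorem~\ref{thm:main} does not use it.

Their Equation~(1) draws the opponents' types once and then plays the auction to its end. For a history $h$ in round $t$, this \emph{single-draw utility} is
\[
\widetilde{u}_i(\theta_i|\pi,h)=\Exp_{\theta_{-i}\sim\mu_{-i}^{\beta(h)}}\Biggl[\sum_{\tau=t}^{T}\bigl(v_i(\theta_i,x_\tau|x_{<\tau})-p_{i,\tau}\bigr)\Biggr],
\]
where $\pi$ and $\hs_{-i}$ generate the allocations and payments. It agrees with $\ub_i$ if the public belief is the bidder's own posterior, whatever she has bid. The next definition is a form of the updating consistency of \citet{Perea2002}. We take its name from \citet[Appendix~A.2]{Nelson2026}.

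\begin{definition}[Deviation-Consistent Transition]
Let bidder $i$ bid $b$ against $\hs_{-i}$ at a state $\beta$ before round $T$, with $\theta_{-i}\sim\mu^\beta_{-i}$. Let $(x,a)$ be an outcome that then has positive probability and after which $i$ remains in the auction. The transition $\rho$ is \emph{deviation-consistent} if, for all such $i,b,\beta,x,a$, the belief in $\rho(\beta,x,a)$ about $i$'s remaining opponents is the conditional distribution of their types given this outcome.
\end{definition}

\begin{proposition}
If $\rho$ is also deviation-consistent, then $\widetilde{u}_i=\ub_i$ for every $i$. In that case, Theorem~\ref{thm:main} and Corollary~\ref{cor:sharper} hold for single-draw utilities.
\end{proposition}

\begin{proof}
Split off the round-$t$ term of $\widetilde{u}_i(\theta_i|\pi,h)$, and condition the later terms on $h'=(h,x,a)$. Given $h'$, these terms depend on $\theta_{-i}$ only through the types of the remaining opponents. If $t<T$ and $i$ remains, those types are conditionally distributed according to $\mu^{\beta(h')}$. The conditional expectation of the later terms is then $\widetilde{u}_i(\theta_i|\pi,h')$. Otherwise, both quantities are zero. So $\widetilde{u}_i$ satisfies \eqref{eq:bellman} and vanishes after round $T$, and these two properties determine $\ub_i$.
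\end{proof}

The condition is easy to meet in the standard sequential sale.

\begin{example}[Sequential Sales]
In each round, the highest bidder wins and leaves, ties are broken in a fixed order, and the winning bid is announced. When $j$ wins with the bid $a$, let $\rho$ condition the belief about $j$ on her prescribed bid being $a$. Let it condition the belief about each other participant on that participant's prescribed bid losing to $j$'s bid $a$. Any belief whose conditioning event has probability zero is left unchanged. Whatever a losing bidder has bid, she learns exactly that these events occurred for all of her opponents. The events are independent, so $\rho$ is deviation-consistent.
\end{example}

Consistency alone does not suffice for single-draw utilities. The following example keeps beliefs unchanged off the equilibrium path, which is one of the options listed by \citet[Appendix~E]{Thoma2025}.

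\begin{example}[Failure of the Single-Draw Bound]
Two bidders take part in both of two rounds. In each round, one item goes to the higher bidder, ties favor bidder~1, and the winning bid is announced. The first item is free and worthless. The second is worth $\theta_i$ to bidder $i$, and its winner pays her bid. The type $\theta_1$ is uniform on the single cell $[2,3)$. The type $\theta_2$ is uniform on $[0,1)$, with cells $[0,\frac12)$ and $[\frac12,1)$.

At every history, bidder~1 bids $1$. Bidder~2 bids $0$ in her lower cell and $1$ in her upper cell. Let $\rho$ retain the prior after every outcome of round~1. Under these strategies, bidder~1 always wins with the bid $1$, so $\rho$ is finite and consistent.

All immediate losses are zero. In round~2, a type $w\in[2,3]$ of bidder~1 earns $w-1$. A higher bid earns less, and a lower bid earns at most $w/2\le w-1$. Bidder~2 earns zero and can win only by paying more than her value. A change of bid in round~1 affects neither the payoffs of that round nor the beliefs and prescribed bids of round~2. The formula of Theorem~\ref{thm:main} thus gives $\varepsilon=0$, whichever of the two utilities is used to evaluate it.

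Now let bidder~1 bid $0$ in round~1 and bid the announced number in round~2. That number is bidder~2's bid, so bidder~1 still always wins the second item. Her expected payment under a single draw of $\theta_2$ falls from $1$ to $\frac12$. Her single-draw utility loss is therefore at least $\frac12$, which exceeds $\varepsilon$.
\end{example}

\end{document}
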